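# An Overlap Gap in Score-based Learning of Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search is the standard way to optimize a Bayesian network score. Its main justification is that, in the large-sample limit, a faithful distribution has no spurious local optima among equivalence classes. We show that in high dimensions this property can fail so severely that no choice of local moves restores it. We construct strongly faithful networks of bounded degree on $p$ binary variables whose high-scoring graphs fall into two regions, separated by a score barrier of order $np$. The barrier is present at every sample size $n$ from $(\log p)^2$ to $e^{\Omega(p)}$. It obstructs searches over DAGs, equivalence classes and orderings, even when one move may rewrite a constant fraction of the graph. Greedy search from the empty graph enters the wrong region and, for suitable networks in the family, so does search from a random ordering. On the same networks, the true equivalence class is the global optimum of a suitably penalized likelihood, and hybrid greedy initialization recovers it from $(\log p)^2$ observations.

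**Keywords:** Bayesian networks, structure learning, greedy search, overlap gap, expander codes

## 1 Introduction

The structure of a Bayesian network is usually learned by testing conditional independence, by optimizing a score, or by a hybrid of the two. Exact optimization is out of reach for large networks, so score-based and hybrid methods rely on local search. They move among directed acyclic graphs (DAGs), as in max-min hill-climbing (MMHC; Tsamardinos et al., 2006), among equivalence classes, as in greedy equivalence search (GES; Chickering, 2002), or among orderings (Teyssier and Koller, 2005).

Huang and Zhou (2021) found that tabu search from the empty graph is inaccurate on large discrete networks even when restricted to the true skeleton. Their hybrid greedy initialization (HGI) starts the search from constraint-based orientations and removes much of this error. This raises the question of whether initialization merely compensates for a weak search. One might expect larger neighborhoods, equivalence moves, annealing or restarts to do the same job.

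Existing theory encourages that expectation. Restricted hill-climbing can fail on four variables, but relaxing the restriction as in adaptively restricted GES (ARGES) repairs the failure (Nandy et al., 2018). For fixed $p$ and large $n$, faithfulness rules out spurious local optima among equivalence classes (Chickering, 2002). The large-sample hardness result of Chickering et al. (2004) does not assume faithfulness. For Gaussian data in high dimensions, Nandy et al. (2018) proved consistency of GES and ARGES. Zhou and Chang (2023) proved rapid mixing of an equivalence class sampler and also gave examples of slow mixing. Both guarantees, however, require sparsity of graphs other than the true one.

We show that for discrete networks, improving the local search cannot in general replace initialization. Our results concern one family of binary networks of bounded degree.

1. Every ordering of every high-scoring DAG has overlap at most $0.01$ or at least $0.99$ with the true ordering. No bound is placed on the in-degree of these DAGs. The statement persists under arbitrary constant-size perturbations of the probability tables, and up to exponentially large sample sizes.

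2. Hill-climbing, MMHC, GES and ARGES enter the low-overlap region, where nearly a quarter of the true edges can be missing or reversed. No local search can leave this region without a score loss of order $np$. For suitable members of the family, all but exponentially few random orderings also start there.

3. The same networks are recovered in polynomial time from $(\log p)^2$ observations by the PC algorithm followed by HGI. The true class also maximizes the score globally once the penalty is a large multiple of $\log p$.

The first statement is an overlap gap property in the sense of Gamarnik (2021). That such gaps can occur in easy optimization problems was shown in another setting by Li and Schramm (2024). Our construction uses expander codes (Tanner, 1981; Sipser and Spielman, 1996) and redistributes symbols along an expander as in Alon et al. (1995). The idea is that any intermediate ordering creates linearly many dependencies, each too long to fit in a parent set.

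Section 2 fixes notation. Section 3 constructs the networks and states the overlap gap. Section 4 derives its consequences for structure learning, and Section 5 discusses its limits. Proofs are in Appendix A.

## 2 Background

Throughout, $P$ is a distribution on $p$ binary variables that factorizes according to a DAG $\mathcal G^*$ with node set $\mathbf V$. We identify nodes with their variables and write $\Pi_v^{\mathcal G}$ for the parents of $v$ in $\mathcal G$. An *ordering of* $\mathcal G$ is a topological ordering. Entropy $H$ and mutual information $I$ use natural logarithms.

### 2.1 Markov Equivalence

Two DAGs are equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). An edge $u\to v$ is *covered* if $\Pi_v=\Pi_u\cup\{u\}$. Reversing a covered edge preserves equivalence, and any two equivalent DAGs are linked by such reversals (Chickering, 1995).

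We measure accuracy by the Jaccard index of the edge sets of the true and estimated completed partially directed graphs (CPDAGs). Two edges match only if their orientations agree.

### 2.2 Scores and Faithfulness

Given $n$ independent observations with empirical entropy $\hat H$, the penalized log-likelihood is

$$
\phi(\mathcal G)=\sum_v\phi(v,\Pi_v^{\mathcal G}),\qquad \phi(v,S)=-n\hat H(v\mid S)-\lambda 2^{|S|}.
$$

Equivalent DAGs have equal scores. We always assume that

$$
p\to\infty,\qquad n\ge(\log p)^2,\qquad 3\le\lambda=o(n).\tag{2.1}
$$

This includes BIC, for which $\lambda=\frac12\log n$. "With high probability" means with probability tending to one.

The population counterpart of the score is the *deficit*

$$
D(\mathcal G)=\sum_vH(v\mid\Pi_v^{\mathcal G})-H(\mathbf V)=\sum_v I\big(v;\mathrm{pre}(v)\mid\Pi_v^{\mathcal G}\big),\tag{2.2}
$$

where $\mathrm{pre}(v)$ denotes the predecessors of $v$ in any ordering of $\mathcal G$. It is the Kullback–Leibler divergence of $P$ from $P_{\mathcal G}=\prod_vP(v\mid\Pi_v^{\mathcal G})$.

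**Definition 1 (Strong faithfulness).** A sequence of networks is *strongly faithful* if there are positive constants $\gamma_0\ge\gamma_1\ge\cdots$, independent of $p$, such that $I(u;v\mid S)\ge\gamma_{|S|}$ whenever $u$ and $v$ are d-connected given $S$ in $\mathcal G^*$.

### 2.3 Hybrid Structure Learning

Hybrid methods such as MMHC estimate a set of candidate adjacencies and then run hill-climbing within that set, starting from the empty graph.

HGI supplies a different starting point. Given an estimated skeleton and v-structures, it inserts the v-structures in order of score gain. It then directs the remaining edges, one at a time, into nodes that qualify as sinks in the extension algorithm of Dor and Tarsi (1992). Edges that fail to improve the score are discarded.

The pHGS algorithm of Huang and Zhou (2021) obtains the skeleton from a partitioned PC algorithm (pPC) at level $\alpha$. It applies HGI to this skeleton and to a sequence of thresholded subgraphs, and runs restricted hill-climbing from the best result.

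## 3 The Overlap Gap

### 3.1 A Sparse Transform with a Sparse Inverse

Let $x=Ay$ over $\mathbb F_2$. A *relation* is a set of coordinates of $x$ and $y$ whose sum vanishes for every $y$. Relations form a vector space under symmetric difference.

**Lemma 1.** *For every $\varepsilon\in(0,1/2)$ there are constants $k\ge 50$ and $\delta\in(0,\varepsilon)$ such that, for arbitrarily large $m$, there exist an invertible $m\times m$ matrix $A$ over $\mathbb F_2$ and a $k$-regular bipartite graph on two copies of $\{1,\dots,m\}$, with adjacency written $i\sim j$, satisfying the following.*

*(a) If $A_{ij}=1$ or $(A^{-1})_{ji}=1$, then $i\sim j$. Every row of $A^{-1}$ has at least two ones.*

*(b) If $|I|,|J|\le(1-\varepsilon)m$, the relations of size at most $\delta m$ among $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ span a space of dimension at most $\varepsilon m/4$.*

The space of all relations among the variables in (b) has dimension at least $|I|+|J|-m$. Thus either vector can be computed locally from the other, while large portions of the two share information that is almost entirely nonlocal.

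### 3.2 The Network

Fix $\varepsilon=1/500$, $c=1/20000$, and an even integer $R\ge4$, and apply Lemma 1. The network has $p=(R+1)m$ nodes. There are $m$ *outputs* $x_i$, and $m$ *groups* $Y_j=\{a_{j1},\dots,a_{jR}\}$ whose members we call *shares*.

In $\mathcal G^*$, each group is a complete DAG, and every share in $Y_j$ is a parent of $x_i$ whenever $i\sim j$. The maximum degree is $d=Rk$.

Under the *base distribution* $P_0$, the shares are independent fair bits and

$$
y_j=a_{j1}+\dots+a_{jR},\qquad x=Ay.\tag{3.1}
$$

The $y_j$ are not themselves nodes. Let $\mathcal P_\eta$ be the set of all networks on $\mathcal G^*$ whose table entries are within $\eta$ of these base tables.

The *overlap* of an ordering $\pi$ is

$$
\omega(\pi)=\frac1{km}\,\#\{(i,j): i\sim j\text{ and every share of }Y_j\text{ precedes }x_i\}.
$$

Every ordering of $\mathcal G^*$ has overlap one. Relocating one node changes the overlap by at most $1/m$.

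### 3.3 High-scoring Structures

For $t=1,2,3$, define the nested sets

$$
\mathcal L_t=\{\mathcal G:\phi(\mathcal G)\ge\phi(\mathcal G^*)-t\,c\,nm\},
$$

where $\mathcal G$ ranges over all DAGs on $\mathbf V$.

**Theorem 1.** *There are constants $\eta,b>0$, depending only on $R$, such that the following holds for any $P\in\mathcal P_\eta$. Under (2.1) with $n\le e^{bp}$, with high probability, every ordering $\pi$ of every DAG in $\mathcal L_3$ satisfies*

$$
\omega(\pi)\le0.01\qquad\text{or}\qquad\omega(\pi)\ge0.99.
$$

The orderings of one DAG are connected by adjacent transpositions, so for a DAG in $\mathcal L_3$ they all lie on the same side of the gap. We call such a DAG *inverted* if they lie on the lower side, and *trapped* if in addition it belongs to $\mathcal L_1$.

An inverted DAG omits or reverses at least $0.99km$ edges from shares to outputs. All these edges are compelled in $\mathcal G^*$. For $R=4$ there are $(4k+6)m$ true edges, so every inverted DAG has Jaccard index at most $0.76$.

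**Remark 1.** For BIC, the upper limit on $n$ is optimal apart from the value of $b$. If $n\ge3^p$, every complete DAG belongs to $\mathcal L_1$, and the gap disappears.

**Remark 2.** A network that can be partitioned well has no such gap. Suppose its nodes split into clusters of bounded size, with at most $t$ nodes having a parent in another cluster. For any ordering, the DAG that is complete within each cluster has deficit

$$
\sum_{\text{clusters }C}H(C)-H(\mathbf V)\le t\log2.
$$

To see this, expand $H(C)$ in the true order and condition each node only on its true parents in $C$.

**Remark 3.** Well-conditioned Gaussian networks of bounded degree have no such gap at the population level either. Let $\Theta$ be the precision matrix, $S$ a prefix ending at $v$, and $T$ its complement. The regression of $v$ on its predecessors is given by row $v$ of $\Theta_{SS}-\Theta_{ST}\Theta_{TT}^{-1}\Theta_{TS}$. Truncating the Neumann series for $\Theta_{TT}^{-1}$ approximates this row, with geometrically small Euclidean error, by one supported near $v$ in the moral graph (compare Demko et al., 1984). Every ordering therefore supports a DAG of bounded in-degree whose deficit is any prescribed small fraction of $p$.

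## 4 Local and Hybrid Structure Learning

### 4.1 Local Search

**Definition 2.** A move from one DAG to another is *local* if at least one of the following holds:

- the DAGs are equivalent;
- they differ in at most $cm$ parent sets;
- they have orderings that agree after at most $cm$ nodes are deleted.

**Definition 3.** Let $\mu$ be the largest score gain obtainable by adding one edge of the true skeleton, in either direction, to the current DAG. A search is *greedy* if, whenever $\mu>0$, it takes a step with gain at least $\mu/2$. A step adds, deletes or reverses one edge in the current DAG or in an equivalent DAG.

Definition 3 allows arbitrary tie-breaking. It covers hill-climbing, tabu search and the forward phase of GES. It also covers MMHC and the forward phase of ARGES whenever the candidate set contains the true skeleton.

**Theorem 2.** *The constant $\eta$ in Theorem 1 can be chosen so that $\mathcal P_\eta$ contains a box of strictly positive tables, with side length independent of $p$, having the following properties. The box contains strongly faithful networks. For any $P$ in the box, under (2.1) with $n\le e^{bp}$, the following hold with high probability.*

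*(a) Every sequence of local moves that starts at a trapped DAG and stays in $\mathcal L_2$ consists of inverted DAGs.*

*(b) A Markov chain with local moves and stationary distribution proportional to $e^\phi$, started at a trapped DAG, remains inverted for $e^{cnm/4}$ steps with probability at least $1-e^{-cnm/4}$.*

*(c) Every greedy search from the empty graph reaches a trapped DAG.*

*(d) Suppose $R\ge4k/c$. For all but an $e^{-\Omega(p)}$ fraction of orderings $\pi$, every highest-scoring DAG with ordering $\pi$ is trapped. The maximum may be taken over any collection that includes all DAGs whose adjacencies lie in the true skeleton.*

By (a) and (c), the greedy algorithms listed above return inverted DAGs. Continuing with any score-increasing local moves does not help. These include the backward phase of GES, reinsertion of nodes in an ordering, and exact reoptimization of up to $cm$ parent sets at once. Tabu search with at most $cm/2-1$ consecutive unsuccessful iterations is also covered, since its successive best graphs differ by local moves. In the setting of (d), even $e^{\Omega(p)}$ restarts from random orderings fail.

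### 4.2 Hybrid Greedy Initialization

The next theorem shows that the failure lies in the search. Part (a) follows the approach of Kalisch and Bühlmann (2007). Part (b) plays the role that the result of van de Geer and Bühlmann (2013) plays for Gaussian data.

**Theorem 3.** *For every $d$ there is a constant $K$ with the following property. Consider any strictly positive, strongly faithful sequence of binary networks of maximum degree at most $d$. Under (2.1), the following hold with high probability.*

*(a) Run PC or pPC with the $G^2$ test, conditioning sets of size at most $d$, and $K\log p\le\log(1/\alpha)=o(n)$. Then HGI returns a DAG equivalent to $\mathcal G^*$, and so does pHGS. Among DAGs whose adjacencies lie in the true skeleton, the maximizers of $\phi$ are exactly those equivalent to $\mathcal G^*$.*

*(b) If $\lambda\ge K\log p$, the maximizers of $\phi$ among all DAGs are exactly those equivalent to $\mathcal G^*$.*

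For example, take $R=4$, a strongly faithful network from Theorem 2, the BIC score, and $p^{2K}\le n\le e^{bp}$. The true class is then the unique global optimum, and restricted hill-climbing initialized by HGI returns it. Greedy search from the empty graph has Jaccard index at most $0.76$, whatever score-increasing local moves follow it.

## 5 Discussion

Bounded degree, strong faithfulness and a correct global optimum do not make the score of a discrete network amenable to local search. The ascending paths guaranteed in the large-sample limit may pass through parent sets of linear size, and these remain unaffordable until $n$ is exponential in $p$.

Our results do not exclude every ascending path from the empty graph, since HGI follows one. Nor do they cover methods that traverse very dense, low-scoring graphs using only low-order statistics, as PC does. They show that a search which climbs into the wrong region cannot be corrected locally, and that the usual starting rules can lead there.

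The constants in Lemma 1, including the degree, are extremely large. The theorems therefore limit what can be proved in general and do not predict performance on particular benchmarks. It remains open whether a barrier of order $np$ can occur with in-degree two or three, or with probability tables drawn from a diffuse prior.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Constants.** Choose integers $t>4/\varepsilon$ and $L\ge1+8t/\varepsilon$. Set $\rho_L=\varepsilon/8$ and $\rho_\ell=\varepsilon\rho_{\ell+1}/(512t)$ for $1\le\ell<L$. Choose $\Delta\ge50$, with $\Delta-1$ a prime congruent to $1$ modulo $4$, so large that $\beta=2/\sqrt\Delta$ satisfies

$$
512\beta^2/\varepsilon^2\le\rho_1/16,\qquad \beta+4\beta^2/\rho_1^2\le\varepsilon/32.\tag{A.1}
$$

Lubotzky et al. (1988) construct, for arbitrarily large $N$, connected $\Delta$-regular bipartite graphs with $N$ vertices on each side, girth greater than six, and second singular value at most $\beta\Delta$. Fix one, and write $\deg_T(w)$ for the number of neighbors of $w$ in $T$. For sets $T,T'$ on opposite sides, the spectral bound gives

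$$
\sum_{w\text{ opposite }T}\Big(\deg_T(w)-\frac{\Delta|T|}N\Big)^2\le\beta^2\Delta^2|T|,\qquad
e(T,T')\le\frac{\Delta|T||T'|}N+\beta\Delta\sqrt{|T||T'|}.\tag{A.2}
$$

Let $q=2^s\ge2\Delta$ with $s\ge8/\varepsilon$, and put $B=s\Delta$. Let $M$ be a $\Delta\times\Delta$ Cauchy matrix over $\mathbb F_q$. All its square submatrices are nonsingular. Hence every nonzero row vector $f$ satisfies

$$
\mathrm{wt}(f)+\mathrm{wt}(fM)>\Delta,\tag{A.3}
$$

where $\mathrm{wt}$ counts nonzero coordinates.

We need an $\mathbb F_2$-basis $e_1,\dots,e_B$ of $\mathbb F_q^\Delta$ with the following property.

$(*)$ No span of at most $(1-\varepsilon/2)B$ basis vectors contains $t$ independent vectors of weight at most $\varepsilon\Delta/8$.

Here and below, spans and independence are over $\mathbb F_2$. There are at most $2^\Delta q^{\varepsilon\Delta/8}\le2^{\varepsilon B/4}$ vectors of such weight. For a uniformly random basis, a specified span contains $t$ specified independent vectors with probability at most $2^{-t\varepsilon B/2}$. So $(*)$ fails with probability at most $2^{B-t\varepsilon B/4}<1$.

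**The transform.** Place a symbol $z_e\in\mathbb F_q$ on each edge of the graph. Each vertex $v$ applies $M$ to its $\Delta$ incident symbols and sends one resulting entry to each neighbor. The entries received by $w$ form its *block* $V_w\in\mathbb F_q^\Delta$. We record this block as the $B$ bits $\mathrm{Tr}\langle e_r,V_w\rangle$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

Let $x$ and $y$ be the $m=NB$ bits on the two sides. Each is an invertible linear function of $z$, so $x=Ay$ for an invertible $A$.

A block can be computed from the blocks on the opposite side within distance three. Write $i\sim j$ when the blocks containing $x_i$ and $y_j$ are within that distance. By the girth bound, this graph is regular of degree $k=B(\Delta+\Delta(\Delta-1)^2)$. This proves the first part of (a).

Since the trace form is nondegenerate, relations correspond to collections of vectors $c_w\in\mathbb F_q^\Delta$ for which $\sum_w\langle c_w,V_w\rangle$ vanishes identically. Let $c_{wv}$ be the coefficient of the entry sent from $v$ to $w$, and put $f_v=(c_{wv})_w$. Call $v$ *active* if $f_v\ne0$.

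For each edge $e=vv'$, the coefficient of $z_e$ must vanish, so $(f_vM)_e=(f_{v'}M)_e$. By (A.3), every active $v$ therefore satisfies

$$
\#\{w:c_{wv}\ne0\}+\#\{\text{active neighbors of }v\}>\Delta.\tag{A.4}
$$

If $y_j=x_i$ were a relation, each active vertex would have exactly one nonzero coefficient. All its neighbors would then be active, and so all $2N$ vertices would be active. But only the neighbors of the two blocks involved can be active. This proves the rest of (a).

**Choosing a scale.** Fix $I$ and $J$ as in (b). A relation among these variables has $c_w\in U_w$, where $U_w$ is spanned by the basis vectors of the selected bits at $w$.

Call $w$ *full* if more than $(1-\varepsilon/2)B$ of its bits are selected. On each side, the fraction of full vertices is at most $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$.

For every other $w$, let $U_{w,\ell}$ be the span of the vectors in $U_w$ of weight at most $\rho_\ell\Delta$. These spaces increase with $\ell$ and have dimension less than $t$ by $(*)$. So for some $\ell<L$, at most $2Nt/(L-1)\le\varepsilon N/4$ vertices have $U_{w,\ell}\ne U_{w,\ell+1}$. Fix this $\ell$ and put $\rho=\rho_{\ell+1}$. Call these vertices, together with the full ones, *open*. Each side has at most $(1-\varepsilon/4)N$ open vertices.

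If $w$ is not open, let $F_w$ be the union of the supports of the vectors in $U_{w,\ell}$, viewed as a set of neighbors of $w$. Then $|F_w|\le t\rho_\ell\Delta$, and

$$
\text{every vector in }U_w\text{ is supported in }F_w\text{ or has weight greater than }\rho\Delta.\tag{A.5}
$$

Call a neighbor $w$ of $v$ *free for* $v$ if $w$ is open or $v\in F_w$. Let $T_0$ be the set of vertices with more than $(1-\varepsilon/8)\Delta$ free neighbors. Such a vertex has more than $(1-3\varepsilon/16)\Delta$ open neighbors, or belongs to more than $\varepsilon\Delta/16$ sets $F_w$. Using (A.2) for the first possibility and counting for the second gives

$$
|T_0|\le\frac{512\beta^2N}{\varepsilon^2}+\frac{32t\rho_\ell N}{\varepsilon}\le\frac{\rho N}8.
$$

**Confining the short relations.** Call $w$ *crowded* by a vertex set $T$ if $\deg_T(w)>\rho\Delta$. Call $T$ *closed* if every $v\in T\setminus T_0$ satisfies

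$$
\deg_T(v)+\#\{\text{neighbors of }v\text{ crowded by }T\}\ge\varepsilon\Delta/8.
$$

A union of closed sets is closed. The active set of a relation among the selected variables is also closed. Indeed, if $c_{wv}\ne0$ and $w$ is not free for $v$, then (A.5) shows that $w$ is crowded by the active set, so the claim follows from (A.4).

Suppose $T$ is closed and $|T|\le\rho N/2$. By (A.2), at most $4\beta^2|T|/\rho^2$ vertices are crowded, and $\sum_{v\in T}\deg_T(v)\le\Delta|T|(\rho/4+\beta)$. Together with (A.1), this gives

$$
\frac\varepsilon8|T\setminus T_0|\le\Big(\frac\rho4+\beta+\frac{4\beta^2}{\rho^2}\Big)|T|\le\frac\varepsilon{16}|T|.
$$

Hence $|T|\le2|T_0|\le\rho N/4$.

Set $\delta=\rho_1/(4B\Delta)$. A relation of size at most $\delta m$ has at most $\delta m\Delta\le\rho N/4$ active vertices. Form the union of the active sets of all such relations among the selected variables, adding one set at a time. Each addition gives a closed set of size at most $\rho N/2$, which therefore has size at most $\rho N/4$.

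Every relation in their span is determined by the vectors $f_v$ on this union. The span thus has dimension at most $B\rho N/4\le\varepsilon m/4$. ∎

### A.2 Concentration of Local Scores

Let $\ell(v,S)$ be the sum of $\log P(v\mid S)$ over the observations, and put $g(v,S)=-n\hat H(v\mid S)-\ell(v,S)$. Thus

$$
\phi(v,S)=\ell(v,S)+g(v,S)-\lambda2^{|S|}.
$$

**Lemma 2.** *There is an absolute constant $C$ such that, under (2.1), with high probability all $v$ and $S\not\ni v$ satisfy*

$$
0\le g(v,S)\le3\cdot2^{|S|}+6(|S|+1)\log p,\qquad
|\ell(v,S)+nH(v\mid S)|\le C(|S|+1)n^{3/4}.
$$

*Proof.* By the chain rule, $0\le g(v,S)\le n\,\mathrm{KL}(\hat P_{v,S}\Vert P_{v,S})$. Agrawal (2020) proves that, for a multinomial distribution with $r$ cells and $0\le\tau<1$,

$$
\mathbb E\exp\{\tau n\,\mathrm{KL}(\hat P\Vert P)\}\le(1-\tau)^{-(r-1)}.
$$

With $\tau=1/2$, this gives $g(v,S)\le3\cdot2^{|S|}+2u$ except with probability $e^{-u}$.

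The nonnegative variable $\xi=-\log P(v\mid S)$ satisfies $\mathbb Ee^\xi\le2$. Bernstein's inequality therefore bounds the second deviation by $O(\sqrt{nu}+u)$ except with probability $2e^{-u}$.

Take $u=3(|S|+1)\log p$ and sum over the at most $p^{s+1}$ pairs with $|S|=s$. Finally, use $\log p\le\sqrt n$. ∎

We work on this event from now on. In particular, uniformly in $v$ and $S$,

$$
g(v,S)\le9\cdot2^{|S|}\log p,\qquad \phi(v,S)=-nH(v\mid S)+2^{|S|}o(n).\tag{A.6}
$$

### A.3 Proof of Theorem 1

Write $H_0$ and $D_0$ for entropy and deficit under $P_0$. Let $o_\eta(1)$ denote a quantity that tends to zero with $\eta$, uniformly in $m$.

A bounded set of nodes has boundedly many ancestors in $\mathcal G^*$, so its entropy is a uniformly continuous function of the tables. Consequently, for $P\in\mathcal P_\eta$ and DAGs $\mathcal G$ of in-degree at most $d$,

$$
|H(\mathbf V)-H_0(\mathbf V)|\le o_\eta(1)m,\qquad |D(\mathcal G)-D_0(\mathcal G)|\le o_\eta(1)m.\tag{A.7}
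$$

**Lemma 3.** *Let $m$ be large. If $\mathcal G$ has in-degree at most $\delta m-1$ and $D_0(\mathcal G)\le\frac12\varepsilon m\log2$, then every ordering of $\mathcal G$ has overlap at most $4\varepsilon$ or at least $1-4\varepsilon$.*

*Proof.* Put $m'=\lfloor(1-\varepsilon)m\rfloor$. Take the shortest prefix that contains $m'$ outputs or $m'$ entire groups. Let $I$ index its outputs and $J$ its entire groups. Let $r$ count the shares in the prefix that are not last in their groups.

The prefix has $r+|I|+|J|$ nodes. It is determined by those $r$ shares together with $y$, so its entropy is at most $(r+m)\log2$.

Under $P_0$, every node is a nonzero linear function of independent fair bits. Its conditional entropy given its parents is therefore $\log2$, unless it equals a sum of some of its parents. By (3.1), any such identity contains each group entirely or not at all. For a node in the prefix, the identity is thus a relation of size at most $\delta m$ among $x_I$ and $y_J$.

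Identities belonging to different nodes are linearly independent, because each node is the last member of its own identity. By Lemma 1(b), at most $\varepsilon m/4$ nodes in the prefix have one. The terms of (2.2) are nonnegative, so keeping only those in the prefix gives

$$
D_0(\mathcal G)\ge\big(|I|+|J|-m-\varepsilon m/4\big)\log2.
$$

It follows that $|I|+|J|\le(1+3\varepsilon/4)m$. One of the two sets has size $m'\ge(1-2\varepsilon)m$, and the other has size at most $2\varepsilon m$.

If $|I|=m'$, no pair with $i\in I$ and $j\notin J$ contributes to the overlap. If $|J|=m'$, every pair $i\sim j$ with $j\in J$ and $i\notin I$ contributes. Regularity of $\sim$ gives the claim. ∎

Continuity alone does not extend Lemma 3 to $\mathcal P_\eta$, since the parent sets may be large. We use a coupling.

**Lemma 4.** *Let $\eta$ be small, $m$ large, and $P\in\mathcal P_\eta$. If $\mathcal G$ has in-degree at most $\delta m/3$ and $D(\mathcal G)\le\frac18\varepsilon m\log2$, then every ordering of $\mathcal G$ has overlap at most $5\varepsilon$ or at least $1-5\varepsilon$.*

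*Proof.* Each table is a mixture of its base table, with weight $1-2\eta$, and a residual table. Mark each node independently with probability $2\eta$ to indicate use of its residual table. Let $T$ be the union of the groups that contain a marked share or contain parents of a marked output. Then $\mathbb E|T|\le2\eta(R+k)Rm$.

Draw $Z^0\sim P_0$ independently of the marks, and construct $Z\sim P$ as follows. Copy $Z^0$ on the shares outside $T$. Generate the shares in $T$ and the marked outputs from the appropriate tables using fresh randomness. Compute the remaining outputs by (3.1).

Let $\Xi$ consist of the marks, the fresh randomness, and $Z^0_T$. Then $Z_v+Z_v^0$ is determined by $\Xi$ for every $v$. For shares outside $T$ it is zero. For shares in $T$ and for marked outputs, both terms are determined. For the other outputs, the claim follows by linearity. Hence

$$
H(v\mid S)\ge H(Z_v\mid Z_S,\Xi)=H(Z_v^0\mid Z_S^0,\Xi)=\mathbb E_T\,H_0(v\mid S\cup T).
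$$

Form $\mathcal G^T$ by making the nodes of $T$ parentless and adding $T$ to every other parent set. Summing the last inequality and using (A.7),

$$
\mathbb E\,D_0(\mathcal G^T)\le D(\mathcal G)+H(\mathbf V)-H_0(\mathbf V)+\mathbb E|T|\log2\le\tfrac16\varepsilon m\log2
$$

for small $\eta$. Take $\eta$ small enough that also $\mathbb E|T|\le\delta m/9$. By Markov's inequality, some $T$ satisfies both $D_0(\mathcal G^T)\le\frac12\varepsilon m\log2$ and $|T|\le\delta m/3$.

Moving $T$ to the front turns an ordering of $\mathcal G$ into an ordering of $\mathcal G^T$, and changes its overlap by at most $|T|/m\le\varepsilon$. Now apply Lemma 3. ∎

*Proof of Theorem 1.* Choose $b$ so that $e^{bp}=2^{\delta m/3}$. Given $\mathcal G$, obtain $\mathcal G'$ by emptying every parent set $S$ with $2^{|S|}>n$. Then $\mathcal G'$ has in-degree at most $\delta m/3$.

If $2^{|S|}\le n$, Lemma 2 and $\lambda\ge3$ give $\phi(v,S)\le-nH(v\mid S)+o(n)$ uniformly. If $2^{|S|}>n$, then $\phi(v,S)\le-3n\le-nH(v)$. Also, $\phi(\mathcal G^*)=-nH(\mathbf V)+o(nm)$ by (A.6). Therefore

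$$
\phi(\mathcal G)-\phi(\mathcal G^*)\le-nD(\mathcal G')+o(nm).
$$

For $\mathcal G\in\mathcal L_3$, this yields $D(\mathcal G')\le(3c+o(1))m<\frac18\varepsilon m\log2$. Every ordering of $\mathcal G$ is an ordering of $\mathcal G'$, so Lemma 4 applies, with $5\varepsilon=0.01$. ∎

### A.4 Proof of Theorem 2

Decrease $\eta$ so that the second error in (A.7) is at most $cm/4$. By (A.6), for large $p$,

$$
\mathcal G\text{ has in-degree at most }d\text{ and }D_0(\mathcal G)\le cm/2\quad\Longrightarrow\quad\mathcal G\in\mathcal L_1.\tag{A.8}
$$

Parts (a), (b) and (d) hold throughout $\mathcal P_\eta$. We prove them first.

**Part (a).** Suppose $\mathcal G,\mathcal G'\in\mathcal L_2$ differ in at most $cm$ parent sets. Emptying a parent set costs at most $n\log2$. Emptying all the differing sets therefore gives a common subgraph in $\mathcal L_3$. Orderings of $\mathcal G$ and of $\mathcal G'$ are orderings of this subgraph, so they lie on the same side of the gap.

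Equivalent DAGs are linked by covered reversals, each of which preserves the score and changes two parent sets. So they also lie on the same side. Finally, relocating at most $cm$ nodes changes the overlap by at most $c$.

**Part (b).** Let $\mathcal G_0$ be the initial DAG. By stationarity, the probability of being at $\mathcal G$ at any given time is at most $e^{\phi(\mathcal G)-\phi(\mathcal G_0)}$.

Put $F=\phi(\mathcal G^*)-2cnm$ and $\tau=cm/(8p)$. Then $|F|\le2np$ and $F\le\phi(\mathcal G_0)-cnm$. Since $\phi(v,S)\le-2^{|S|}$,

$$
\sum_{\mathcal G\notin\mathcal L_2}e^{\phi(\mathcal G)}
\le e^{(1-\tau)F}\Big(\sum_{s\ge0}p^se^{-\tau2^s}\Big)^p
\le\exp\{F+cnm/4+O(p\log p\log\log p)\}.
$$

The last error is $o(nm)$ by (2.1). So at each time, the chain is outside $\mathcal L_2$ with probability at most $e^{-cnm/2}$. A union bound and part (a) finish the proof.

**Part (d).** Call $Y_j$ *late* if its last share follows every $x_i$ with $i\sim j$. In a uniform ordering, a group fails to be late with probability $k/(R+k)\le c/4$.

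Generate the ordering from independent uniform arrival times. Changing one time affects at most $k$ groups. By the bounded differences inequality, at most $cm/2$ groups fail to be late, except with probability $e^{-\Omega(p)}$. In that case $\omega(\pi)\le c/2$.

Let $Q_j=\{x_i:(A^{-1})_{ji}=1\}$. Give the last share of each late group $Y_j$ the other shares of $Y_j$ and the outputs in $Q_j$ as parents, and include no other edges. This DAG has ordering $\pi$ and lies in the true skeleton. Its base deficit is $\log2$ times the number of groups that are not late. By (A.8) it belongs to $\mathcal L_1$. Every DAG with ordering $\pi$ and at least this score is therefore trapped.

**The center of the box.** Now code bits as $\pm1$, so that sums become products. Let $x_i^0$ denote the function of the shares given by (3.1), and put $\psi_j=\sum_{r<r'}a_{jr}a_{jr'}$.

For a small constant $\theta>0$, define $P_\theta$ as follows. The groups are independent, and $Y_j$ has probability function $2^{-R}(1+R\theta\psi_j)$. Given the shares, the outputs are independent with

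$$
\mathbb E[x_i\mid\text{shares}]=(1-kR^2\theta)\,x_i^0+\theta\sum_{j:\,x_i\in Q_j}\psi_j.\tag{A.9}
$$

These tables are within $O(\theta)$ of the base tables, and every entry is at least $\theta/2$. Implicit constants below depend only on $k$ and $R$. We use three facts about $P_\theta$.

*Fact 1. A single share is independent of the set of all nodes outside its group.* Since $R$ is even, negating all shares of one group preserves $y_j$ and $\psi_j$, and hence the joint distribution.

*Fact 2. For $U\subseteq Y_j$ and a set $Q$ of at most $k+1$ outputs, not both empty, the mean of the product of the variables in $U\cup Q$ is as follows.*

| $U$ | $Q$ | Mean |
|---|---|---|
| $Y_j$ | $Q_j$ | $1-O(\theta)$ |
| a pair | empty | $R\theta+O(\theta^2)$ |
| the complement of a pair | $Q_j$ | $R\theta+O(\theta^2)$ |
| a pair | one element of $Q_j$ | $\theta+O(\theta^2)$ |
| all other cases | | $O(\theta^2)$ |

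To verify this, expand the group densities and (A.9) to first order under the uniform distribution on shares. A product of shares has nonzero mean only if it is identically one. At order zero, this gives the first row.

Each remaining first-order term contains an extra pair from one group. Since $R>2$, the pair can cancel only if that group is $Y_j$. In that case, either $U$ is the pair and no base outputs remain, or $U$ is its complement and the remaining base outputs are exactly $Q_j$. Pairs from the group density give the second and third rows. A pair from (A.9) replaces an element of $Q_j$, so it gives only the fourth row. The rows are distinct because $|Q_j|\ge2$.

Consider a set of nodes consisting of two outputs, or properly contained in $Y_j\cup Q_j$. By Fact 2 its distribution is within $O(\theta)$ of uniform. Expanding entropy to second order, if $S\cup\{u,v\}$ is such a set, then

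$$
I(u;v\mid S)=\frac12\sum_{\{u,v\}\subseteq T\subseteq S\cup\{u,v\}}\Big(\mathbb E\prod_{w\in T}w\Big)^2+O(\theta^3).\tag{A.10}
$$

*Fact 3. If $x_i\notin Q_j$, then $I(x_i;Y_j\cup Q_j)=O(\theta^3)$.* Every configuration $f$ of $Y_j\cup Q_j$ has probability $\Omega(\theta)$. Indeed, those satisfying the base parity have probability $\Omega(1)$, and the others are obtained by flipping one output. By Fact 2 and Fourier inversion, $P_\theta(f,x_i=1)-P_\theta(f,x_i=-1)=O(\theta^2)$. The mutual information is at most the $\chi^2$ divergence from the distribution in which $x_i$ is an independent fair bit. This divergence is $O(\theta^4/\theta)$.

**Part (c).** Let $\mathcal M$ be the set of DAGs satisfying both of the following conditions:

- every edge lies within a group or points from $Q_j$ into $Y_j$ for some $j$;
- any group that receives an edge from an output is complete, and its first share has no parents.

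The empty graph belongs to $\mathcal M$. Moreover, $\mathcal M$ is closed under equivalence. An edge from an output is never covered, since its head has a share as a parent. A covered reversal within a complete group preserves completeness and leaves a parentless first share if there was one.

Call a DAG in $\mathcal M$ *finished* if every group is complete and its last share has all of $Q_j$ among its parents. Such a DAG has base deficit zero and an ordering with all outputs first. By (A.8), it is trapped.

We first compare population gains under $P_\theta$. Adding $u\to v$ gains $I(u;v\mid\Pi_v)$. An unfinished DAG in $\mathcal M$ always admits an addition from the true skeleton with gain at least $\theta^2$, for small $\theta$:

- In an incomplete group, a missing edge can be added in at least one direction. By (A.10), it gains $R^2\theta^2/2+O(\theta^3)$.
- In a complete group, a missing edge from $Q_j$ to the last share can be added. If it is the final missing edge, its gain tends to $\log2$ as $\theta\to0$. Otherwise (A.10) gives a gain of at least $(R-1)\theta^2/2-O(\theta^3)$.

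Every step that leaves $\mathcal M$ is of one of the following types.

1. A deletion has nonpositive gain.
2. Reversing an edge from an output has nonpositive gain, by Fact 1.
3. Reversing the edge $a\to a'$ between the first two shares of a complete group gains $I(a;a')-I(a';a\mid Q)$, where $Q$ is the set of output parents of $a'$. By Fact 1, $I(a';a\mid Q)=I(a';a,Q)$, so this gain is nonpositive.
4. Adding an edge from a share to a node outside its group, or from an output to a parentless share, gains zero by Fact 1.
5. Adding an edge between outputs, or from an output outside $Q_j$ into $Y_j$, gains $O(\theta^3)$ by (A.10) and Fact 3.
6. Adding an edge from $Q_j$ into an incomplete group $Y_j$ gains at most $(R-1)\theta^2/2+O(\theta^3)$ by (A.10). In this case a gain of $R^2\theta^2/2+O(\theta^3)$ is available within the group.

For small $\theta$, each of these gains falls short of half the best skeleton gain by $\Omega(\theta^2)$.

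Fix such a $\theta$, small enough that the tables of $P_\theta$ are within $\eta/2$ of the base tables. Each gain above involves boundedly many nodes. By uniform continuity, the comparisons persist on a box of strictly positive tables around $P_\theta$, contained in $\mathcal P_\eta$, whose side length does not depend on $p$. By (A.6), they also hold for the empirical gains.

A greedy search therefore remains in $\mathcal M$ and strictly increases the score until it reaches a finished DAG. This proves (c).

**Strong faithfulness.** Draw all free table entries independently and uniformly from the box. Call $(u,v,S)$ *connected* if $u$ and $v$ are d-connected given $S$ and the ancestral set of $\{u,v\}\cup S$ has a connected skeleton. Its *size* is the number of nodes in this ancestral set.

Since the degree is bounded, at most $C^s$ connected triples of size $s$ have a given node in their ancestral set, for some constant $C\ge1$.

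On a fixed DAG, Lebesgue-almost every choice of tables is faithful (Meek, 1995). For each $s$, only finitely many ancestral graphs and boxes occur up to relabeling, over all $p$. We can therefore choose nonincreasing constants $\gamma'_s>0$, independent of $p$, such that every connected triple of size $s$ satisfies

$$
\Pr\{I(u;v\mid S)<\gamma'_s\}\le(8C)^{-s}.
$$

This bad event depends only on the tables in the ancestral set. Give it weight $(4C)^{-s}$. The weights of the bad events involving any one node sum to less than $1/2$. So for an event of size $s$, the product of one minus the weight, over all events sharing a node with it, is at least $2^{-s}$. The asymmetric Lovász local lemma now shows that, with positive probability, no bad event occurs.

For a general d-connected triple, discard the components of its ancestral set that do not contain $u$ and $v$. These components are independent of the rest, so neither d-connection nor $I(u;v\mid S)$ changes. The remaining triple is connected and has size at most $(|S|+2)(d+1)$. Thus Definition 1 holds with $\gamma_s=\gamma'_{(s+2)(d+1)}$. ∎

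### A.5 Proof of Theorem 3

Constants $C_1,C_2,\dots$ in this section depend only on $d$. Write $\dim\mathcal G=\sum_v2^{|\Pi_v^{\mathcal G}|}$. We compare $\mathcal G^*$ with an arbitrary inequivalent DAG $\mathcal G$.

**Localizing the difference.** Call a pair of nodes *extra* if it is adjacent only in $\mathcal G$. Call it a *defect* if it is adjacent only in $\mathcal G^*$, or if it forms the ends of a triple that is unshielded in both graphs and is a v-structure in exactly one. Let $e_+$ and $e_-$ count the extra pairs and the defects. Let $Z$ be the nonempty set of their endpoints.

Deleting all edges incident to $Z$ gives equivalent DAGs $\mathcal G_Z$ and $\mathcal G_Z^*$. The deletion changes parent sets only on $Z^+$, the union of $Z$ with its true neighbors. Hence

$$
\phi(\mathcal G)-\phi(\mathcal G^*)=[\phi(\mathcal G)-\phi(\mathcal G_Z)]-[\phi(\mathcal G^*)-\phi(\mathcal G_Z^*)]\tag{A.11}
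$$

is a signed sum over a list of $4|Z^+|$ families $(v,S)$. Since $P_{\mathcal G_Z}=P_{\mathcal G^*_Z}$, the same signed list also represents $D(\mathcal G)$, $\log(P_{\mathcal G}/P)$, and $\nu=\dim\mathcal G-\dim\mathcal G^*$.

Let $W$ be the sum of $2^{|S|}$ over this list. Only the families from $\mathcal G$ can have more than $d$ parents, so

$$
W\le\nu+C_1(e_++e_-).\tag{A.12}
$$

Next, $\dim\mathcal G$ counts the sets $\{v\}\cup T$ with $T\subseteq\Pi_v^{\mathcal G}$, as in the characteristic imset of Studený et al. (2010). We claim that such a set for $\mathcal G^*$ is also counted for $\mathcal G$ if it contains no defect.

Let $u$ be its last node in an ordering of $\mathcal G$. Suppose another member $u'$ is not adjacent to $u$ in $\mathcal G$. Since there is no defect, $u\to v\leftarrow u'$ is a v-structure in $\mathcal G^*$ and then also in $\mathcal G$. This contradicts the choice of $u$ and proves the claim.

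Each defect lies in at most $(d+1)2^d$ of the sets for $\mathcal G^*$, while each extra pair is counted only for $\mathcal G$. Thus $\nu\ge e_+-C_2e_-$. Combining this with (A.12) gives a constant $C_3$ such that

$$
e_-\ge W/C_3\qquad\text{or}\qquad\nu\ge W/C_3.\tag{A.13}
$$

If $\mathcal G$ lies within the true skeleton, then $e_+=0$ and all families are bounded. Enlarging $C_3$ ensures that the first alternative holds in that case.

**Many defects.** Suppose $e_-\ge W/C_3$. Consider a defect $\{u,v\}$, with $v$ later in a fixed ordering of $\mathcal G$. Then $u$ and $v$ are d-connected in $\mathcal G^*$ given $\Pi_v^{\mathcal G}$. This is immediate for a missing edge. For a triple, its middle node belongs to $\Pi_v^{\mathcal G}$ exactly when the triple is a noncollider in $\mathcal G$, and hence a collider in $\mathcal G^*$.

Each node lies in at most $d^2$ defects, so there are at least $W/(C_3d^2)$ such later endpoints $v$. Choose $s_0\ge d$ with $2^{s_0}\ge2C_3d^2$. At most $W/2^{s_0}$ of these endpoints have more than $s_0$ parents. Each of the others contributes at least $\gamma_{s_0}$ to (2.2). By (A.6) and (A.11),

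$$
\phi(\mathcal G)-\phi(\mathcal G^*)\le-nW\Big(\frac{\gamma_{s_0}}{2C_3d^2}-o(1)\Big)<0.
$$

This proves the assertion about maximizers in (a).

**Many additional parameters.** A signed list of total weight $W$ can be encoded by a word of length at most $W$ over $3p$ letters, marking each node as a positive head, a negative head, or a parent. So at most $(3p+1)^W$ functions $P_{\mathcal G}/P$ arise with weight $W$.

Each such function has mean one under $P$. By Markov's inequality and a union bound, with high probability the sum of $\log(P_{\mathcal G}/P)$ over the data is at most $3W\log p$, simultaneously for all $\mathcal G$. Under the second alternative of (A.13), (A.6) then gives

$$
\phi(\mathcal G)-\phi(\mathcal G^*)\le12W\log p-\lambda W/C_3.
$$

This is negative when $\lambda\ge13C_3\log p$, which proves (b).

**The algorithms.** Let $|S|\le d$. If $S$ d-separates $u$ and $v$, then

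$$
G^2_{uv\mid S}=2[g(v,S\cup\{u\})-g(v,S)]\le36\cdot2^d\log p.
$$

Otherwise $G^2_{uv\mid S}\ge2n(\gamma_d-o(1))$. The degrees of freedom are bounded, so the critical value is $(2+o(1))\log(1/\alpha)$. For large $K$, every test is therefore correct.

Each nonadjacent pair is separated by a true parent set, which has size at most $d$. So PC returns the true skeleton and v-structures, and so does pPC by the argument of Huang and Zhou (2021, Theorem 2).

Every edge addition considered by HGI is then an edge of the true skeleton, and gains at least $n\gamma_d-o(n)>0$. HGI therefore inserts all the v-structures. In an extendable graph, a node satisfying the conditions of Dor and Tarsi (1992) exists, and any such node is a sink of some consistent extension. Each later orientation thus preserves extendability, and HGI ends in the true equivalence class.

All other graphs considered by pHGS lie within the true skeleton. None has a higher score, and only equivalent DAGs have an equal score. Hence pHGS also returns a DAG equivalent to $\mathcal G^*$. ∎
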